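\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\bt}{\tilde{\bm b}}
\newcommand{\xt}{\tilde{\bm x}}
\newcommand{\rt}{\tilde{\bm r}}
\newcommand{\xls}{\bm x_{LS}}
\newcommand{\xs}{\bm x_{\star}}
\allowdisplaybreaks

\title{On the Optimal Convergence Horizon of the Sketch-and-Project Method for Doubly Noisy Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the sketch-and-project method, which includes the randomized Kaczmarz method and its block version, when both the matrix and the right-hand side are noisy. Gan and Wu bounded the effect of the noise by the mean squared sketched residual divided by the smallest nonzero eigenvalue of the mean projector $G$. We replace this quotient by the exact squared bias plus the value of an explicit semidefinite program in $G$ and the covariance $N$ of the sketched residual. The new convergence horizon is never larger, and it can be smaller by an arbitrarily large factor. We then prove that the semidefinite program gives the worst-case effect of the noise up to an absolute constant, for every pair $(G,N)$ and every iteration number. For Gaussian sketches, we obtain upper and lower bounds on the limiting variance in terms of tail sums of the squared singular values, with no assumption on the conditioning of the matrix.
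\end{abstract}

\section{Introduction}
Large linear systems in imaging and data analysis are often solved by methods that read only a few equations at a time. Let
\begin{equation}\label{clean}
A\bm x=\bm b,\qquad A\in\mathbb R^{m\times n},\quad \bm b\in\mathbb R^m,
\end{equation}
be such a system, consistent or not, and let $\xls=A^\dagger\bm b$. Measured data usually provide only the \emph{doubly noisy} system
\begin{equation}\label{noisy}
\At\bm x=\bt,\qquad \At=A+E,\quad \bt=\bm b+\bm\epsilon .
\end{equation}
Fix a symmetric positive definite matrix $B$, and draw i.i.d.\ sketches $S_k\in\mathbb R^{m\times q}$. On \eqref{noisy}, the sketch-and-project method of Gower and Richt\'arik \cite{GR} reads
\begin{equation}\label{SP}
\xt_k=\xt_{k-1}+B^{-1}\At^\top H_k(\bt-\At\xt_{k-1}),\qquad
H_k=S_k\big(S_k^\top\At B^{-1}\At^\top S_k\big)^\dagger S_k^\top .
\end{equation}
For $B=I$, sampling one row with probability proportional to its squared norm gives the randomized Kaczmarz (RK) method \cite{SV}. Sampling a block of rows gives the randomized block Kaczmarz method \cite{NT}.

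In general the iterates do not converge to $\xls$. We call the limit of $\E\|\xt_k-\xls\|_B^2$ the \emph{convergence horizon}. For RK, it was bounded by Needell \cite{Needell} and by Zouzias and Freris \cite{ZF} when $E=0$, and by Bergou {\it et al.} \cite{B1,B2} for general $E$. Gan and Wu \cite{GW} extended these bounds to \eqref{SP}, with any initial point. Each of these estimates divides the noise received in one step by the slowest rate of contraction. It therefore treats all the noise as if it fell into the slowest direction.

The exact error can be computed from a lifted linear recursion, as Wang, Agaskar, and Lu \cite{WAL} did for RK. That recursion involves the Kronecker square of the random projector. We ask instead for the best bound in terms of two $n\times n$ matrices, the mean projector $G$ and the covariance $N$ of the sketched residual. Our contributions are the following.
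\begin{itemize}
\item First, we bound the error of \eqref{SP} by means of a semidefinite program $\Lambda_k$ (Theorem~\ref{main}). The resulting horizon never exceeds that of \cite[Theorem 5.2]{GW}, and the gain is unbounded. The term due to the initial error is refined as well.

\item Second, we prove a matching lower bound for every $G$, $N$, and $k$, with an absolute constant (Theorem~\ref{opt}). When $\tr G=1$, the lower bound is realized by RK itself.

\item Third, for Gaussian sketches and any $\At$ of rank $d>8q$, we show that the limiting variance lies between constant multiples of $d\|\rt\|^2/\sum_{j>q/2}\sigma_j^2$ and $d\|\rt\|^2/\sum_{j>8q}\sigma_j^2$ (Theorem~\ref{gauss}). Here $\sigma_j$ are the singular values of $\At$, and $\rt$ is the least squares residual of \eqref{noisy}.
\end{itemize}

The data $\At$, $\bt$, and $\xt_0$ are fixed, and expectations are taken over the sketches. Table~\ref{tab} collects the notation.

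\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\|\bm x\|$, $\|\bm x\|_B$ & Euclidean norm and $\|B^{1/2}\bm x\|$\\
$\mathcal R(Z)$, $\mathcal N(Z)$ & range and null space of $Z$\\
$Y\preceq Z$ & $Z-Y$ is positive semidefinite\\
$Z_+$ & positive part of a number or a symmetric matrix\\
$\xt_{LS}$, $\rt$, $\bm r$ & $\At^\dagger\bt$, \ $\bt-\At\xt_{LS}$, \ and $\bt-\At\xls$\\
$\mu_1\le\dots\le\mu_d$ & nonzero eigenvalues of $G$\\
$\rho$ & the convergence factor $1-\mu_1$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{s2} recalls the closest known results. The upper bound is proved in Section~\ref{s3}, and the lower bound in Section~\ref{s4}. Section~\ref{s5} treats Gaussian sketches, and Section~\ref{s6} concludes.

\section{Summary of known bounds for noisy linear systems}\label{s2}
Set
\[
P_k=B^{-1/2}\At^\top H_k\At B^{-1/2},\qquad G=\E P_k,\qquad
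\bm u_k(\bm x)=B^{-1/2}\At^\top H_k(\bt-\At\bm x).
\]
We drop the index $k$ for a generic copy. The identity $H\At B^{-1}\At^\top H=H$ shows that $P$ is an orthogonal projector, that $P\bm u(\bm x)=\bm u(\bm x)$, and that $\|\bm u(\xls)\|^2=\bm r^\top H\bm r$. We assume throughout that $G\ne0$ and $\E[\bm r^\top H\bm r]<\infty$; otherwise the next theorem says nothing. Write
\[
B^{1/2}(\xt_0-\xls)=\bm e_{\mathcal R}+\bm e_{\mathcal N},\qquad
\bm e_{\mathcal R}\in\mathcal R(G),\quad \bm e_{\mathcal N}\in\mathcal N(G).
\]
In this notation, the result that we improve is the following.

\begin{theorem}[{\cite[Theorem 5.2]{GW}}]\label{old}
The iterates \eqref{SP} satisfy
\[
\E\|\xt_k-\xls\|_B^2\le\rho^k\|\bm e_{\mathcal R}\|^2+\Omega,\qquad
\Omega=\|\bm e_{\mathcal N}\|^2+\frac{\E[\bm r^\top H\bm r]}{\mu_1}.
\]
\end{theorem}

Goldshlager, Hu, and Lin \cite{GHL} center the block Kaczmarz iteration at a weighted least squares solution, which makes the additive noise mean zero. We use the same device. Define
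\[
\bm\delta=G^\dagger\E\bm u(\xls),\qquad
\xs=\xls+B^{-1/2}(\bm\delta+\bm e_{\mathcal N}),\qquad
\bm u_k=\bm u_k(\xs),\qquad N=\E[\bm u\bm u^\top].
\]

\begin{lemma}\label{center}
Let $\bm y_k=B^{1/2}(\xt_k-\xs)$. Almost surely, $\mathcal R(P_k)\subseteq\mathcal R(G)$, $\bm y_k\in\mathcal R(G)$, and
\begin{equation}\label{rec}
\bm y_k=(I-P_k)\bm y_{k-1}+\bm u_k .
\end{equation}
Moreover, $\E\bm u=\bm0$ and $\|\xs-\xls\|_B^2+\tr N/\mu_1\le\Omega$.
\end{lemma}

\begin{proof}
If $G\bm z=\bm0$, then $\E\|P\bm z\|^2=\bm z^\top G\bm z=0$. Applying this to a basis of $\mathcal N(G)$ gives $\mathcal R(P)\subseteq\mathcal R(G)$ almost surely. Hence $\bm u=\bm u(\xls)-P\bm\delta$ and $\E\bm u(\xls)\in\mathcal R(G)$, so $\E\bm u=\bm0$. By \eqref{SP}, $\bm y_k-\bm y_{k-1}=\bm u_k(\xt_{k-1})=\bm u_k-P_k\bm y_{k-1}$, which is \eqref{rec}. Since $\bm y_0=\bm e_{\mathcal R}-\bm\delta$, all $\bm y_k$ lie in $\mathcal R(G)$. Finally, $P\bm u=\bm u$ and $\E\bm u=\bm0$ give
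\[
\E[\bm r^\top H\bm r]=\E\|\bm u+P\bm\delta\|^2=\tr N+\bm\delta^\top G\bm\delta\ge\tr N+\mu_1\|\bm\delta\|^2,
\]
while $\|\xs-\xls\|_B^2=\|\bm\delta\|^2+\|\bm e_{\mathcal N}\|^2$.
\end{proof}

From now on, we regard $P$, $G$, and $N$ as matrices on $\mathcal R(G)\cong\mathbb R^d$, so that $0\prec G\preceq I$. The closest bound that uses the whole of $G$ and $N$ comes from the analysis of stochastic gradient descent. We state it in our notation, for comparison only.

\begin{theorem}[{\cite[Section 3.2]{Jain}}]\label{jain}
Suppose that $P$ has rank one, that $N\preceq\theta G$, and that each correction in \eqref{SP} is multiplied by $\omega\in(0,1)$. Then
\[
\lim_{k\to\infty}\E\|\xt_k-\xs\|_B^2\le\frac\omega2\tr(G^{-1}N)+\frac{\omega^2}{2(1-\omega)}\,d\theta .
\]
\end{theorem}

\begin{remark}
By \eqref{rec}, $\E\xt_k\to\xs$. Thus the squared bias $\|\xs-\xls\|_B^2$ must appear in any bound on the horizon, and the question is the size of the variance. Theorem~\ref{old} allows at least $\tr N/\mu_1$ for it. Theorem~\ref{jain} is restricted to sketches of rank one, and it becomes infinite for the projection step $\omega=1$.
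\end{remark}

\section{Main results on the expected squared error}\label{s3}
Let $M\succeq0$ and $k\in\{1,2,\dots,\infty\}$. Put
\[
X_k=\sum_{0\le l<k}(I-G)^lM(I-G)^l,\qquad
w_j=\sum_{0\le l<2k}(1-\mu_j)^l=\frac{1-(1-\mu_j)^{2k}}{\mu_j}.
\]
Then $w_1\ge\dots\ge w_d>0$ and $w_j\mu_j\le1$, with equality when $k=\infty$. Our bound is
\begin{equation}\label{sdp}
\Lambda_k(M)=\tr X_k+\max\bigg\{\sum_{j=1}^dw_j\tr(X_k\Gamma_j):\
\Gamma_j\succeq0,\ \ \tr\Gamma_j\le\mu_j,\ \ \sum_{j=1}^d\Gamma_j\preceq G-G^2\bigg\}.
\end{equation}
It depends only on $G$, $M$, and $k$, and it is nondecreasing in $M$ and in $k$.

For $M=N$, the matrix $X_k$ is the covariance that \eqref{rec} would have if $P_k$ were replaced by its mean. The maximum accounts for the error that the fluctuations of $P_k$ move from one eigendirection to another. The constraint $\tr\Gamma_j\le\mu_j$ expresses that a direction which is rarely projected on can receive only a little of this error.

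\subsection{A comparison inequality}
On symmetric matrices, define
\[
\Psi(Z)=\E[(P-G)Z(P-G)],\qquad
\T(Z)=\E[(I-P)Z(I-P)]=(I-G)Z(I-G)+\Psi(Z).
\]
Both maps preserve the order $\preceq$ and are self-adjoint for the trace inner product. Since $P^2=P$,
\begin{equation}\label{basic}
\Psi(I)=G-G^2,\qquad \T(I)=I-G,\qquad \tr\T(Z)=\tr Z-\tr(GZ).
\end{equation}
In particular, $\tr\T(Z)\le\rho\tr Z$ for $Z\succeq0$. Induction also gives $\T^l(I)\succeq(I-G)^{2l}$. Let
\[
W_k=\sum_{0\le l<k}\T^l(I),\qquad V_k(M)=\sum_{0\le l<k}\tr\T^l(M).
\]
Our aim is to show that $V_k(M)\le\Lambda_k(M)$.

\begin{lemma}\label{sand}
We have $\tr X_k\le V_k(M)\le\tr X_k+\tr\big(W_k\Psi(X_k)\big)\le2V_k(M)$.
\end{lemma}

\begin{proof}
It suffices to treat finite $k$. The matrices $C_l=\sum_{i<l}\T^i(M)$ satisfy $C_0=X_0=0$ and $C_{l+1}-X_{l+1}=\T(C_l-X_l)+\Psi(X_l)$. Therefore
\[
V_k(M)=\tr X_k+\sum_{l=0}^{k-1}\tr\big(\T^{k-1-l}(I)\,\Psi(X_l)\big).
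\]
The first two inequalities follow from $0\preceq X_l\preceq X_k$. For the third, write this identity for $2k$, keep only the terms with $l\ge k$, and use $X_l\succeq X_k$. This gives $\tr X_k+\tr(W_k\Psi(X_k))\le V_{2k}(M)$. Since $\tr\T^l(M)$ is nonincreasing in $l$, we have $V_{2k}(M)\le2V_k(M)$.
\end{proof}

The matrix $W_k$ is not determined by $G$. The next lemma shows that its large eigenvalues can nevertheless carry only a small part of $\tr G$. The argument is a matrix analogue of the use of positive parts and level sets for elliptic equations by Kato \cite{Kato} and Talenti \cite{Talenti}.

\begin{lemma}\label{kato}
For every $c\ge0$, we have $\tr\big(G(W_k-cI)_+\big)\le\sum_j\mu_j(w_j-c)_+$.
\end{lemma}

\begin{proof}
Let $Z=W_k-cI$ and $D=I-(I-G)^{2k}-cG$. Then $Z-\T(Z)=I-\T^k(I)-cG\preceq D$, where the powers are zero if $k=\infty$. Hence
\[
Z\preceq\T(Z_+)+D_+ .
\]
The right-hand side is positive semidefinite. By Weyl's monotonicity theorem, its trace is therefore at least $\tr Z_+$. With \eqref{basic}, this reads $\tr Z_+\le\tr Z_+-\tr(GZ_+)+\tr D_+$. The eigenvalues of $D$ are $\mu_j(w_j-c)$, and the claim follows.
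\end{proof}

We also need a sorting construction. Let $t_j=\mu_1+\dots+\mu_j$. Let $\phi$ be the continuous function on $[0,\tr G]$ with $\phi(0)=0$ and slope $w_j$ on $[t_{j-1},t_j]$. If $t\in[t_{l-1},t_l]$, then
\begin{equation}\label{dual}
\phi(t)=ct+\sum_j\mu_j(w_j-c)_+\qquad\text{with } c=w_l .
\end{equation}
Suppose that $g_1,\dots,g_d\ge0$ have partial sums $\gamma_i=g_1+\dots+g_i\le\tr G$. Let $\pi_{ij}$ be the length of $[\gamma_{i-1},\gamma_i]\cap[t_{j-1},t_j]$. Then $\sum_j\pi_{ij}w_j=\phi(\gamma_i)-\phi(\gamma_{i-1})$. Thus, for any numbers $h_1,\dots,h_d$ and $h_{d+1}=0$,
\begin{equation}\label{couple}
\sum_j\pi_{ij}=g_i,\qquad \sum_i\pi_{ij}\le\mu_j,\qquad
\sum_{i,j}\pi_{ij}h_iw_j=\sum_i(h_i-h_{i+1})\phi(\gamma_i).
\end{equation}

\begin{lemma}\label{key}
For every $M\succeq0$ and $1\le k\le\infty$, we have $V_k(M)\le\Lambda_k(M)\le\tr M/\mu_1$.
\end{lemma}

\begin{proof}
Write $W_k=\sum_i\alpha_i\bm f_i\bm f_i^\top$ in an orthonormal eigenbasis, and set
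\[
g_i=\bm f_i^\top G\bm f_i>0,\qquad h_i=g_i^{-1}\tr\big(X_k\Psi(\bm f_i\bm f_i^\top)\big)\ge0 .
\]
Number the basis so that $h_1\ge\dots\ge h_d$. For every $l$ and $c\ge0$, Lemma~\ref{kato} gives
\[
\sum_{i\le l}g_i\alpha_i\le c\gamma_l+\sum_ig_i(\alpha_i-c)_+\le c\gamma_l+\sum_j\mu_j(w_j-c)_+ .
\]
By \eqref{dual}, $\sum_{i\le l}g_i\alpha_i\le\phi(\gamma_l)$. Summation by parts and \eqref{couple} now yield
\[
\tr\big(W_k\Psi(X_k)\big)=\sum_ig_i\alpha_ih_i\le\sum_{i,j}\pi_{ij}h_iw_j=\sum_jw_j\tr(X_k\Gamma_j),
\qquad \Gamma_j=\sum_i\frac{\pi_{ij}}{g_i}\Psi(\bm f_i\bm f_i^\top).
\]
These matrices are feasible in \eqref{sdp}. Indeed, they are positive semidefinite and sum to $\Psi(I)=G-G^2$. Also $\tr\Psi(\bm f_i\bm f_i^\top)=\bm f_i^\top(G-G^2)\bm f_i\le g_i$, so $\tr\Gamma_j\le\mu_j$. Lemma~\ref{sand} now gives the first inequality.

For the second, use $I\preceq G/\mu_1$ and $w_j\le1/\mu_1$ to obtain
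\[
\mu_1\Lambda_k(M)\le\tr\big(X_k(2G-G^2)\big)=\tr\big(M(I-(I-G)^{2k})\big)\le\tr M .\qedhere
\]
\end{proof}

\subsection{Convergence of the sketch-and-project method}
We can now prove the main upper bound.

\begin{theorem}\label{main}
Let $\xt_k$ be generated by \eqref{SP} from an arbitrary $\xt_0\in\mathbb R^n$. For every $k\ge1$,
\begin{equation}\label{bound}
\Big(\E\|\xt_k-\xls\|_B^2\Big)^{1/2}\le\tau_k^{1/2}+\Big(\|\xs-\xls\|_B^2+\Lambda_k(N)\Big)^{1/2},
\end{equation}
where
\[
\tau_k=\rho^k\min\bigg\{\|\bm y_0\|^2,\ \frac{\Lambda_k(\bm y_0\bm y_0^\top)}{1+\rho+\dots+\rho^{k-1}}\bigg\}.
\]
The convergence horizon exists, and with $\Omega$ as in Theorem~\ref{old},
\begin{equation}\label{horizon}
\lim_{k\to\infty}\E\|\xt_k-\xls\|_B^2=\|\xs-\xls\|_B^2+V_\infty(N)
\le\|\xs-\xls\|_B^2+\Lambda_\infty(N)\le\Omega .
\end{equation}
\end{theorem}

\begin{proof}
As in \cite{Jain}, split $\bm y_k=\bm\zeta_k+\bm\xi_k$, where
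\[
\bm\zeta_k=(I-P_k)\bm\zeta_{k-1},\quad\bm\zeta_0=\bm y_0,\qquad
\bm\xi_k=(I-P_k)\bm\xi_{k-1}+\bm u_k,\quad\bm\xi_0=\bm0 .
\]
The vector $\bm\xi_{k-1}$ has mean zero and is independent of $(P_k,\bm u_k)$. Hence $\E[\bm\xi_k\bm\xi_k^\top]=\T(\E[\bm\xi_{k-1}\bm\xi_{k-1}^\top])+N$, and
\begin{equation}\label{exact}
\E\big\|B^{1/2}(\xs-\xls)+\bm\xi_k\big\|^2=\|\xs-\xls\|_B^2+V_k(N).
\end{equation}
Next, $a_l=\E\|\bm\zeta_l\|^2=\tr\T^l(\bm y_0\bm y_0^\top)$ satisfies $a_{l+1}\le\rho a_l$. Thus $\rho^la_k\le\rho^ka_l$ for $0\le l<k$. The case $l=0$ gives $a_k\le\rho^k\|\bm y_0\|^2$. Summing over $l$ gives $a_k\sum_{l<k}\rho^l\le\rho^kV_k(\bm y_0\bm y_0^\top)$. By Lemma~\ref{key}, $a_k\le\tau_k$.

Minkowski's inequality, \eqref{exact}, and Lemma~\ref{key} now prove \eqref{bound}. Since $a_k\to0$, the equality in \eqref{horizon} follows from \eqref{exact}. The two inequalities follow from Lemmas~\ref{key} and~\ref{center}.
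\end{proof}

The semidefinite program can often be replaced by a closed formula.

\begin{corollary}\label{explicit}
{\tt (i)} Let $X_k=\sum_ih_i\bm f_i\bm f_i^\top$ be an eigendecomposition with $h_1\ge\dots\ge h_d\ge h_{d+1}=0$, and let $\gamma_l=\sum_{i\le l}\bm f_i^\top(G-G^2)\bm f_i$. Then
\[
\Lambda_k(M)\le\tr X_k+\sum_{l=1}^d(h_l-h_{l+1})\phi(\gamma_l),
\]
with equality if $M$ commutes with $G$.

{\tt (ii)} If $N\preceq\theta G$, then $\frac12\tr(G^{-1}N)\le V_\infty(N)\le\Lambda_\infty(N)\le2d\theta$.
\end{corollary}

\begin{proof}
{\tt (i)} Fix $l$ and feasible matrices $\Gamma_j$. The numbers $p_j=\sum_{i\le l}\bm f_i^\top\Gamma_j\bm f_i$ satisfy $0\le p_j\le\mu_j$ and $\sum_jp_j\le\gamma_l$. By \eqref{dual}, $\sum_jw_jp_j\le\phi(\gamma_l)$. Multiply by $h_l-h_{l+1}$ and sum over $l$. If $M$ commutes with $G$, choose the $\bm f_i$ to be eigenvectors of $G$ as well. Then \eqref{couple} shows that $\Gamma_j=\sum_i\pi_{ij}\bm f_i\bm f_i^\top$ is feasible and attains the bound.

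{\tt (ii)} The first inequality follows from Lemma~\ref{sand} and $\tr X_\infty=\tr(N(2G-G^2)^{-1})$. For the last, $X_\infty\preceq\theta(2I-G)^{-1}\preceq\theta I$. Hence $\Lambda_\infty(N)\le d\theta+\theta\sum_jw_j\mu_j=2d\theta$.
\end{proof}

\begin{remark}\label{example}
Both terms of Theorem~\ref{old} can be improved by an unbounded factor. For an integer $L\ge2$, take $G=\diag(L^{-3}I_L,\frac12I_{L^2})$, $N=\bm v\bm v^\top$, and $\xs=\xls$, where $\bm v$ is the last coordinate vector. Theorem~\ref{opt} below shows that such systems exist. Corollary~\ref{explicit} gives
\[
\tr(G^{-1}N)=2,\qquad \Lambda_\infty(N)=\tfrac43\big(L+\tfrac32-2L^{-2}\big),\qquad \Omega=L^3 ,
\]
while $d\theta>2L^2$ for every admissible $\theta$. By Theorem~\ref{opt}, the worst-case horizon has order $L$. None of $\tr(G^{-1}N)$, $d\theta$, and $\Omega$ has this order. If also $\bm y_0=\bm v$, then $\tau_k\le\Lambda_\infty(N)/k=O(L/k)$, whereas $\rho^k$ becomes small only for $k\gg L^3$.
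\end{remark}

\begin{remark}
At a finite $k$, the square of \eqref{bound} contains a cross term and may exceed the bound of Theorem~\ref{old}, but never by more than a factor $5$. Indeed, $\|\bm y_0\|\le\|\bm e_{\mathcal R}\|+\Omega^{1/2}$, so the right-hand side of \eqref{bound} is at most $\rho^{k/2}\|\bm e_{\mathcal R}\|+2\Omega^{1/2}$.
\end{remark}

\section{On the optimality of the bound}\label{s4}
In this section we prescribe $G$ and $N$ and construct a system on which Lemma~\ref{key} is tight. The matrices need not commute, and the constants depend neither on their size nor on their eigenvalues.

\begin{theorem}\label{opt}
Let $0\prec G\preceq I$, $N\succeq0$, and $M\succeq0$ be $d\times d$ matrices, let $\xls\in\mathbb R^d$, and let $1\le k\le\infty$.

{\tt (i)} There are systems \eqref{clean}, \eqref{noisy} and a sketch that samples blocks of rows, with $B=I$, $\xs=\bm0$, and the prescribed $G$, $N$, and $\xls$, such that
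\[
V_k(M)\ge2^{-11}\Lambda_k(M).
\]

{\tt (ii)} If $\tr G=1$, the method can be taken to be RK, and $2^{-11}$ can be replaced by $2^{-6}$.

In particular, take $M=N$ and $\xt_0=\bm0$ in {\tt (i)}. Then
\[
\|\xs-\xls\|^2+2^{-11}\Lambda_k(N)\le\E\|\xt_k-\xls\|^2\le\|\xs-\xls\|^2+\Lambda_k(N),
\]
where the middle term means the convergence horizon if $k=\infty$.
\end{theorem}

\begin{proof}
The last assertion follows from {\tt (i)}, \eqref{exact}, and Lemma~\ref{key}. We prove {\tt (i)} and {\tt (ii)} in five steps.

\emph{Step 1: reduction.} It is enough to find a finitely supported law of pairs $(P,\bm u)$, invariant under $\bm u\mapsto-\bm u$, where $P$ is an orthogonal projector and
\[
P\bm u=\bm u,\qquad \E P=G,\qquad \E[\bm u\bm u^\top]=N,
\]
and for which $V_k(M)$ is as large as claimed. Indeed, stack the blocks $P\bm x=\bm u$, one for each atom, to form $\At\bm x=\bt$. Sample each block with the probability of its atom. Then \eqref{SP} is the map $\bm x\mapsto(I-P)\bm x+\bm u$, and $\xs=\bm0$. If every $P=\bm g\bm g^\top$ has rank one, represent an atom of probability $p$ by the single equation $\sqrt p\,\bm g^\top\bm x=\sqrt p\,\bm g^\top\bm u$. RK selects it with probability $p$. In both cases $\At$ has full column rank, and we take $A=\At$ and $\bm b=A\xls$.

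We may assume that $G=\diag(\mu_1,\dots,\mu_d)$, with coordinate vectors $\bm v_j$. Write $X=X_k$. For a random $d\times d$ matrix $R$, define a seminorm by
\[
[R]^2=\sum_jw_j\,\E\|X^{1/2}R\bm v_j\|^2 .
\]
We have $W_k\succeq\sum_{l<k}(I-G)^{2l}\succeq\frac12\diag(w_1,\dots,w_d)$. Thus Lemma~\ref{sand} gives, for every law as above,
\begin{equation}\label{low}
2V_k(M)\ge\tr X+\tfrac12[P-G]^2 .
\end{equation}

\emph{Step 2: a random contraction.} Let $\Pi_1$ be the projector onto the coordinates with $\mu_j\le\frac12$, and let $\Pi_2=I-\Pi_1$. Let $\nu$ be the maximum in \eqref{sdp} under the further constraint that $\Gamma_j=0$ whenever $\mu_j>\frac12$. The excluded indices have $w_j<2$, and $G-G^2\preceq\frac14I$. Therefore
\begin{equation}\label{nu}
\Lambda_k(M)\le\tfrac32\tr X+\nu .
\end{equation}
Let $\Gamma_1,\dots,\Gamma_d$ attain $\nu$, and put $\Gamma=\sum_j\Gamma_j$. Let $R$ have independent columns. Its $j$th column equals each vector of an orthonormal eigenbasis of $\Gamma_j$ with probability equal to the eigenvalue, and it is zero with the remaining probability. Then $[R]^2=\nu$ and $\E RR^\top=\Gamma$. Since $\Gamma\preceq\frac14I$,
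\[
\E(RR^\top)^2=\Gamma+\Gamma^2-\sum_j\Gamma_j^2\preceq\tfrac54\Gamma,\qquad
\E\big((R^\top R)^2\big)_{jj}=\tr\Gamma_j+\sum_{l\ne j}\tr(\Gamma_j\Gamma_l)\le\tfrac54\tr\Gamma_j .
\]
We now truncate, as in the proofs of the noncommutative Grothendieck and Khintchine inequalities \cite{Pisier,HM}. Obtain $C$ from $R$ by replacing each singular value $\sigma$ with $\min\{\sigma,1\}$, and let $\Delta=R-C$. Since $(\sigma-1)_+\le\sigma^2/4$,
\[
\Delta\Delta^\top\preceq\tfrac1{16}(RR^\top)^2,\qquad \Delta^\top\Delta\preceq\tfrac1{16}(R^\top R)^2 .
\]
Hence the matrices $\frac{64}5\E[\Delta\bm v_j\bm v_j^\top\Delta^\top]$ are feasible for the problem defining $\nu$. It follows that $[\Delta]^2\le\frac5{64}\nu$, and so
\begin{equation}\label{clip}
[C]^2\ge\big(1-\sqrt5/8\big)^2\nu\ge\nu/2 .
\end{equation}
Let $J$ be the diagonal projector that marks the nonzero columns of $R$. Then
\[
C=CJ,\qquad J\preceq\Pi_1,\qquad \|C\|\le1,\qquad \E CC^\top\preceq G-G^2,\qquad \E J\preceq G\Pi_1 .
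\]

\emph{Step 3: a random projector with mean $G$.} Let $\Theta$ be a diagonal matrix of independent fair signs, independent of $R$. Set
\[
F=\tfrac18(C\Theta+J)(C\Theta+J)^\top=\tfrac18\big(CC^\top+J+C\Theta+\Theta C^\top\big),\qquad
K=\Pi_2+F-2\Pi_2F\Pi_2 .
\]
We have $0\preceq F\preceq\frac12I$ and $F\preceq2\Pi_1F\Pi_1+2\Pi_2F\Pi_2$. Consequently,
\[
0\preceq\Pi_2-2\Pi_2F\Pi_2\preceq K\preceq\Pi_2+2\Pi_1F\Pi_1\preceq I .
\]
Moreover, $\Pi_1(\E F)\Pi_1\preceq\frac14G\Pi_1$ and $\Pi_2(\E F)\Pi_2\preceq\frac18(I-G)\Pi_2$. Thus $K'=2G-\E K$ satisfies
\[
0\prec\tfrac32G\Pi_1+(2G-I)\Pi_2\preceq K'\preceq2G\Pi_1+\big(I-\tfrac74(I-G)\big)\Pi_2\preceq I .
\]
Choose $K$ or $K'$ by a fair coin, and draw $U$ uniformly from $[0,1]$, both independently of everything else. Let $P$ be the spectral projector of the chosen matrix for the eigenvalues larger than $U$. Averaging over $U$ returns the chosen matrix, so $\E P=G$. Also, $P$ takes finitely many values.

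Since $K'\succ0$, the event $P=I$ has probability $\eta>0$. On this event, put $\bm u=\pm(d/\eta)^{1/2}N^{1/2}\bm v_i$, with a fair sign and a uniform index $i$. Elsewhere, put $\bm u=\bm0$. Then $P\bm u=\bm u$ and $\E[\bm u\bm u^\top]=N$.

\emph{Step 4: proof of {\tt (i)}.} Since $C\Theta\Pi_2=0$, the matrix $\Pi_2F\Pi_2$ does not depend on $\Theta$. Therefore
\[
\E\big[\Theta_{jj}(K-G)\bm v_j\,\big|\,R\big]=\tfrac18\big(C\bm v_j+C_{jj}\bm v_j\big).
\]
Let $C_0$ be the diagonal part of $C$. Two applications of Jensen's inequality give
\[
[P-G]^2\ge\tfrac12[K-G]^2\ge\tfrac1{128}[C+C_0]^2 .
\]
As $C_{jj}^2\le J_{jj}$, we have $[C_0]^2\le\sum_jw_j\mu_jX_{jj}\le\tr X$. By \eqref{clip},
\[
\nu\le4[C+C_0]^2+4[C_0]^2\le512\,[P-G]^2+4\tr X .
\]
Together with \eqref{nu} and \eqref{low}, this yields $\Lambda_k(M)\le\frac{11}2\tr X+512\,[P-G]^2\le2^{11}V_k(M)$.

\emph{Step 5: proof of {\tt (ii)}.} Now let $\Gamma_1,\dots,\Gamma_d$ attain the full maximum $\nu'$ in \eqref{sdp}. Below, eigenpairs run over orthonormal eigenbases. For each $j$, each eigenpair $(\lambda,\bm g)$ of $\Gamma_j$, and each nonzero $\bm f_\pm=\bm v_j\pm\bm g$, assign probability $\lambda\|\bm f_\pm\|^2/8$ to
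\[
P=\bm f_\pm\bm f_\pm^\top/\|\bm f_\pm\|^2,\qquad \bm u=\bm0 .
\]
These atoms contribute $G_1=\frac14\sum_j\big((\tr\Gamma_j)\bm v_j\bm v_j^\top+\Gamma_j\big)\preceq\frac12G$ to $\E P$. Choose $\eta>0$ with $\eta N\preceq\frac12G$. For each eigenpair $(\lambda,\bm g)$ of $N$, add the two atoms $(\bm g\bm g^\top,\pm\eta^{-1/2}\bm g)$, each of probability $\eta\lambda/2$. For each eigenpair $(\lambda,\bm g)$ of $G-G_1-\eta N\succeq0$, add the atom $(\bm g\bm g^\top,\bm0)$ with probability $\lambda$. The probabilities sum to $\tr G=1$, and the law has the required $G$ and $N$.

For the atoms of the first kind, put $c=\bm g^\top\bm v_j\in[-1,1]$. Then $(\bm f_\pm^\top\bm v_j)^2/\|\bm f_\pm\|^2=(1\pm c)/2$, and
\[
\sum_\pm\frac{1\pm c}2\bm f_\pm\bm f_\pm^\top
=(\bm g+c\bm v_j)(\bm g+c\bm v_j)^\top+(1-c^2)\bm v_j\bm v_j^\top
\succeq\tfrac12\bm g\bm g^\top-\bm v_j\bm v_j^\top .
\]
Hence $\E[P\bm v_j\bm v_j^\top P]\succeq\frac1{16}\Gamma_j-\frac18\mu_j\bm v_j\bm v_j^\top$, and so $\nu'\le16[P]^2+2\tr X$. Since $[P]^2=[P-G]^2+[G]^2$ and $[G]^2\le\tr X$, we conclude from \eqref{low} that
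\[
\Lambda_k(M)\le19\tr X+16[P-G]^2\le2^6V_k(M).\qedhere
\]
\end{proof}

After averaging over the iterations, the same program also describes the effect of the initial error.

\begin{corollary}\label{avg}
Fix $G$, $N$, $\bm y_0$, and a finite $k\ge1$, and let $M=N+\bm y_0\bm y_0^\top/k$. Then
\[
2^{-12}\Lambda_k(M)\le\sup\ \frac1{k+1}\sum_{l=0}^k\E\|\xt_l-\xs\|_B^2\le2\Lambda_k(M),
\]
where the supremum is over all systems and sketches with these data.
\end{corollary}

\begin{proof}
In the notation of the proof of Theorem~\ref{main}, $\E\|\bm y_l\|^2\le2a_l+2V_l(N)$. As $a_l$ is nonincreasing, the average is at most $2V_k(\bm y_0\bm y_0^\top)/k+2V_k(N)=2V_k(M)$. Now apply Lemma~\ref{key}.

For the system of Theorem~\ref{opt}, the symmetry $\bm u\mapsto-\bm u$ gives $\E[\bm\zeta_l^\top\bm\xi_l]=0$. Thus $\E\|\bm y_l\|^2=a_l+V_l(N)\ge a_l+\frac lkV_k(N)$ for $l\le k$. The average is therefore at least $\frac12V_k(M)$.
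\end{proof}

\begin{remark}
The horizon in Theorem~\ref{old} is a function of $G$, $N$, and $\xs-\xls$. By Theorem~\ref{opt}, no valid bound in terms of these data can reduce the variance term $\Lambda_\infty(N)$ by more than an absolute factor, at any value of the data. A particular sketch may still behave better than the worst one with the same $G$ and $N$.
\end{remark}

\section{On the convergence horizon for Gaussian sketches}\label{s5}
Let $B=I$, and let $S_k$ have independent standard normal entries. Rebrova and Needell \cite{RN} bounded the horizon of this method in terms of the smallest singular value. Goldshlager, Hu, and Lin \cite{GHL} improved the estimate of $\tr N$ in an equivalent model. The rate $\mu_1$ was analyzed in \cite{DR}, and tail sums of squared singular values were used in \cite{DLNR} to bound the smallest singular value of a sketch with high probability. We show that such tail sums govern the limiting variance.

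\begin{theorem}\label{gauss}
Let $\sigma_1\ge\dots\ge\sigma_d$ be the nonzero singular values of $\At$, and suppose that $d>8q$. Then $\xs$ is the sum of $\xt_{LS}$ and the orthogonal projection of $\xt_0$ onto $\mathcal N(\At)$, and
\[
\frac{(d-q)\,\|\rt\|^2}{8\sum_{j>q/2}\sigma_j^2}
\le\lim_{k\to\infty}\E\|\xt_k-\xls\|^2-\|\xs-\xls\|^2
\le\frac{2^{11}\,d\,\|\rt\|^2}{\sum_{j>8q}\sigma_j^2}.
\]
\end{theorem}

\begin{proof}
In the basis of right singular vectors, $\At^\top S$ is a $d\times q$ matrix $Y$ with rows $\sigma_j\bm z_j^\top$, where the $\bm z_j\in\mathbb R^q$ are independent and standard normal. With $Q=Y^\top Y$,
\[
P=YQ^{-1}Y^\top,\qquad \bm u(\xt_{LS})=YQ^{-1}S^\top\rt .
\]
Since $\At^\top\rt=\bm0$, the vector $S^\top\rt$ is independent of $Y$, with mean zero and covariance $\|\rt\|^2I$. The inverse Wishart mean gives $\E\tr Q^{-1}\le\sigma_d^{-2}q/(d-q-1)<\infty$. Thus the standing assumption holds and $\E\bm u(\xt_{LS})=\bm0$. By the symmetries $\bm z_j\mapsto-\bm z_j$, the matrix $G$ is diagonal, with positive diagonal entries. This identifies $\xs$. The matrix $N$ is diagonal for the same reason, and
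\begin{equation}\label{ratio}
G_{ii}=\sigma_i^2\,\E[\bm z_i^\top Q^{-1}\bm z_i],\qquad
N_{ii}=\|\rt\|^2\theta_iG_{ii},\qquad
\theta_i=\frac{\E[\bm z_i^\top Q^{-2}\bm z_i]}{\E[\bm z_i^\top Q^{-1}\bm z_i]} .
\end{equation}
By \eqref{horizon} and Corollary~\ref{explicit}{\tt (ii)}, it remains to prove that
\[
\theta_i\ge\frac1{4\sum_{j>q/2}\sigma_j^2}\quad\text{for }i>q,\qquad
\theta_i\le\frac{2^{10}}{\sum_{j>8q}\sigma_j^2}\quad\text{for all }i .
\]

\emph{Lower bound.} Let $i>q$, $h=\lceil q/2\rceil$, and $t=\sum_{j>q/2}\sigma_j^2$, so that $(h+1)\sigma_i^2\le t$. Let $\bm a$ be the projection of $\bm z_i$ onto the orthogonal complement of $\{\bm z_j:j\le q/2\}$, which has dimension $h$. Then $\E[\bm z_i^\top\bm a]=h$ and
\[
\E[\bm a^\top Q\bm a]=\sigma_i^2h(h+2)+(t-\sigma_i^2)h\le2ht .
\]
The Cauchy--Schwarz inequality gives $\E[\bm z_i^\top Q^{-1}\bm z_i]\ge h^2/(2ht)\ge q/(4t)$. It also gives $(\E[\bm z_i^\top Q^{-1}\bm z_i])^2\le q\,\E[\bm z_i^\top Q^{-2}\bm z_i]$. Hence $\theta_i\ge1/(4t)$.

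\emph{Upper bound.} Fix $i$, and put $\ell=8q$. Let $\eta_i=0$, let $\eta_j=\min\{\sigma_j^2,\sigma_{\ell+1}^2\}$ for $j\ne i$, and now let $t=\sum_j\eta_j$. Then
\[
t\ge\sum_{j>\ell}\sigma_j^2,\qquad \eta_j\le t/\ell\quad\text{for all }j.
\]
Write $Y=Y'+Y''$ with independent Gaussian matrices whose entries in row $j$ are independent and centered, with variances $\sigma_j^2-\eta_j$ and $\eta_j$. Let $\E'$ denote expectation conditional on $Y'$, which determines $\bm z_i$. Set
\[
\bar Q=\E'Q=Y'^\top Y'+tI,\qquad \widehat Q=\bar Q^{-1/2}Q\bar Q^{-1/2},\qquad \lambda=\lambda_{\min}(\widehat Q).
\]
Since $\bar Q\succeq tI$, and by Jensen's inequality,
\[
\bm z_i^\top Q^{-2}\bm z_i\le t^{-1}\lambda^{-2}\,\bm z_i^\top\bar Q^{-1}\bm z_i,\qquad
\bm z_i^\top\bar Q^{-1}\bm z_i\le\E'[\bm z_i^\top Q^{-1}\bm z_i].
\]
It therefore suffices to show that $\E'\lambda^{-2}\le2^{10}$.

Fix $\bm x\in\mathbb R^q$. Given $Y'$, the entries of $Y\bar Q^{-1/2}\bm x$ are independent and normal, with means $m_j$ and variances $s_j=\eta_j\|\bar Q^{-1/2}\bm x\|^2$. With $s=\sum_js_j$, we have $s_j\le s/\ell$ and $s+\sum_jm_j^2=\|\bm x\|^2$. Using the concavity of the logarithm twice,
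\begin{align*}
-2\log\E'e^{-\bm x^\top\widehat Q\bm x/2}&=\sum_j\Big(\log(1+s_j)+\frac{m_j^2}{1+s_j}\Big)\\
&\ge\ell\log\Big(1+\frac s\ell\Big)+\frac{\|\bm x\|^2-s}{1+s/\ell}
\ge\ell\log\Big(1+\frac{\|\bm x\|^2}\ell\Big).
\end{align*}
Equivalently, $\E'e^{-\bm x^\top\widehat Q\bm x/2}\le\E e^{-\chi\|\bm x\|^2/2}$, where $\ell\chi$ is chi-squared with $\ell$ degrees of freedom.

Let $p=3q$. Multiply this inequality by $(2\pi)^{-q/2}\|\bm x\|^{2p}$ and integrate over $\mathbb R^q$. With an independent standard normal vector $\bm g\in\mathbb R^q$, the result is
\[
\E'\Big[(\det\widehat Q)^{-1/2}\|\widehat Q^{-1/2}\bm g\|^{2p}\Big]\le\E\chi^{-7q/2}\;\E\|\bm g\|^{2p}.
\]
Keep only the component of $\bm g$ along an eigenvector for $\lambda$. For $\Xi=(\det\widehat Q)^{-1/2}\lambda^{-p}$, the left-hand side is then at least $\E'\Xi\cdot\E g_1^{2p}$. Moreover,
\[
\frac{\E\|\bm g\|^{2p}}{\E g_1^{2p}}=\prod_{a=0}^{p-1}\frac{q+2a}{1+2a}\le\binom{p+q-1}{p}\le2^{4q},\qquad
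\E\chi^{-7q/2}=(4q)^{7q/2}\frac{\Gamma(q/2)}{\Gamma(4q)}\le8^{7q/2}.
\]
The last step uses the inequality $\Gamma(x+a)\ge x^a\Gamma(x)$, $a\ge1$, for the gamma function. Hence $\E'\Xi\le2^{29q/2}$. By the arithmetic--geometric mean inequality,
\[
\lambda^{-2}=\Xi^{2/(3q)}(\det\widehat Q)^{1/(3q)}\le\Xi^{2/(3q)}\big(\tr\widehat Q/q\big)^{1/3}.
\]
Since $\E'\tr\widehat Q=q$ and $\frac2{3q}+\frac13\le1$, H\"older's inequality gives $\E'\lambda^{-2}\le2^{29/3}<2^{10}$.
\end{proof}

\begin{remark}
For Gaussian sketches, $\Omega\ge\|\xs-\xls\|^2+\|\rt\|^2/\sigma_d^2$. To see this, note that the divergence of $\bm z_d\mapsto Q^{-1}\bm z_d$ is
\[
\tr Q^{-1}-\sigma_d^2\big(\bm z_d^\top Q^{-1}\bm z_d\,\tr Q^{-1}+\bm z_d^\top Q^{-2}\bm z_d\big)\le\tr Q^{-1}.
\]
Gaussian integration by parts in \eqref{ratio} gives $\mu_1\le\sigma_d^2\,\E\tr Q^{-1}$. Since $\tr N=\|\rt\|^2\E\tr Q^{-1}$, the claim follows from Lemma~\ref{center}. For example, let $\sigma_j^2=j^{-a}$ with a fixed $a>1$, and let $d\ge16q$. Theorem~\ref{old} allows a limiting variance of at least $d^a\|\rt\|^2$. By Theorem~\ref{gauss}, its true order is $dq^{a-1}\|\rt\|^2$.
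\end{remark}

\section{Concluding remarks}\label{s6}
The convergence horizon of the sketch-and-project method on a doubly noisy system is a squared bias plus a variance. We have shown that the largest variance compatible with given $G$ and $N$ is the value of the semidefinite program \eqref{sdp}, up to an absolute constant. This sharpens the theorem of Gan and Wu under the same hypotheses. For Gaussian sketches, it removes the smallest singular value from the variance.

Two questions remain. We have not optimized the constants in Theorems~\ref{opt} and~\ref{gauss}. Also, the dependence on the initial error is proved optimal only after averaging over the iterations (Corollary~\ref{avg}), and we do not claim that $\tau_k$ is optimal for a single iterate.

\begin{thebibliography}{99}
\bibitem{B1} E.~H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma, \emph{A note on the randomized Kaczmarz algorithm for solving doubly noisy linear systems}, SIAM J. Matrix Anal. Appl., 45 (2024); arXiv:2308.16904.

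\bibitem{B2} E.~H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma, \emph{Where have all the Kaczmarz iterates gone?}, arXiv:2510.08563, 2025.

\bibitem{DLNR} M. Derezi\'nski, D. LeJeune, D. Needell, and E. Rebrova, \emph{Fine-grained analysis and faster algorithms for iteratively solving linear systems}, arXiv:2405.05818, 2024.

\bibitem{DR} M. Derezi\'nski and E. Rebrova, \emph{Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition}, arXiv:2208.09585, 2022.

\bibitem{GW} Y. Gan and G. Wu, \emph{On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems}, arXiv:2608.22259, 2026.

\bibitem{GHL} G. Goldshlager, J. Hu, and L. Lin, \emph{Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing}, arXiv:2502.00882, 2025.

\bibitem{GR} R.~M. Gower and P. Richt\'arik, \emph{Randomized iterative methods for linear systems}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~1660--1690.

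\bibitem{HM} U. Haagerup and M. Musat, \emph{On the best constants in noncommutative Khintchine-type inequalities}, J. Funct. Anal., 250 (2007), pp.~588--624.

\bibitem{Jain} P. Jain, S.~M. Kakade, R. Kidambi, P. Netrapalli, V.~K. Pillutla, and A. Sidford, \emph{A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares)}, arXiv:1710.09430, 2017.

\bibitem{Kato} T. Kato, \emph{Schr\"odinger operators with singular potentials}, Israel J. Math., 13 (1972), pp.~135--148.

\bibitem{Needell} D. Needell, \emph{Randomized Kaczmarz solver for noisy linear systems}, BIT, 50 (2010), pp.~395--403.

\bibitem{NT} D. Needell and J.~A. Tropp, \emph{Paved with good intentions: Analysis of a randomized block Kaczmarz method}, Linear Algebra Appl., 441 (2014), pp.~199--221.

\bibitem{Pisier} G. Pisier, \emph{Grothendieck's theorem for noncommutative $C^*$-algebras, with an appendix on Grothendieck's constants}, J. Funct. Anal., 29 (1978), pp.~397--415.

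\bibitem{RN} E. Rebrova and D. Needell, \emph{On block Gaussian sketching for the Kaczmarz method}, arXiv:1905.08894, 2019.

\bibitem{SV} T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009), pp.~262--278.

\bibitem{Talenti} G. Talenti, \emph{Elliptic equations and rearrangements}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 3 (1976), pp.~697--718.

\bibitem{WAL} C. Wang, A. Agaskar, and Y.~M. Lu, \emph{Randomized Kaczmarz algorithm for inconsistent linear systems: An exact MSE analysis}, arXiv:1502.00190, 2015.

\bibitem{ZF} A. Zouzias and N.~M. Freris, \emph{Randomized extended Kaczmarz for solving least squares}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~773--793.
\end{thebibliography}
\end{document}
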